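# Observations Select the Equilibrium in Generalized Individual Q-learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the generalized individual Q-learning dynamics of Donmez and Sayin, each agent forms beliefs about the opponents it observes and learns about the others from payoffs. The Q-estimates have the same limiting differential equation for every observability graph, which suggests that observations affect only the speed of learning. We show that they determine which equilibrium is learned. Under a slow, game-independent schedule of step sizes and temperatures, play converges almost surely to the optimum of every common-interest polymatrix game if and only if the observability graph has no directed cycle. In particular, individual Q-learning without observations finds the global optimum of every identical-interest game with a unique maximizer. For a constant step size $\alpha$ and temperature $\tau$, we show that strict equilibria have three scales of lifetime, $e^{\Theta(\tau)/\alpha}$, $e^{\Theta(1)/\alpha}$ and $e^{\Theta(1/\tau)/\alpha}$, distinguished by a coalitional criterion that depends on the graph. Finally, we locate the observation probability at which a stag hunt switches from its efficient equilibrium to its inefficient one.

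## I. Introduction

The designer of a multi-agent system must decide who observes whom. Donmez and Sayin [1] gave this question a precise form. Their dynamics range from individual Q-learning [2] to smoothed fictitious play as edges are added to an observability graph. They proved convergence to quantal response equilibrium in zero-sum and potential polymatrix games for every graph. Their simulations favor more observations, and they left the analytical quantification of this effect open.

This paper studies games with several equilibria, where it matters most which one is reached. The limiting differential equation cannot tell the graphs apart, but the rare fluctuations can. A belief moves by at most the step size in one stage, whereas the payoff-based estimate of a rarely played action can move far after a few samples. A short run of simultaneous experiments can therefore move agents who do not see each other to a better equilibrium. Agents who see each other discount the same run as an accident.

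Selection through rare events goes back to [3], [4]. The closest result for belief-based learning is that of Williams [5], who studies transitions in discounted stochastic fictitious play with full observation. Independent Q-learners are known to settle on inefficient equilibria of team games [6], and regularized learning keeps every strict equilibrium stable under both full and payoff-based feedback [7]. Efficient outcomes have been obtained with other rules, which use optimistic updates, baseline payoffs, moods or aspirations [8]–[11], and with learning automata in certain coordination games [12]. Recent work on selection and cooperation under further rules includes [13], [14]. That counterfactual information can prevent Q-learners from cooperating was found for other update rules in [15], [16]. To our knowledge, neither the efficiency of individual Q-learning nor the dependence of its selection on the observability graph has been established. Our proofs use exponential drift bounds [17], logarithmic cooling [18], and a comparison of entry and exit costs as in [19].

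We identify, for every graph, the pure profiles that can be limits of play, up to payoff ties. We then show that acyclicity of the graph is exactly what guarantees efficiency (Theorem 1). We also quantify how observations prolong the life of an equilibrium (Theorem 2), and we find a phase transition in the Erdős–Rényi observation model simulated in [1] (Theorem 3).

Sections II and III describe the games and the dynamics. Section IV gives the general results, Section V treats stag hunts, and Section VI concludes. Five appendices contain the remaining proofs.

## II. Preliminary: Games with an Observability Graph

Let $I=\{1,\dots,n\}$ be the set of agents, with action sets of size $2\le |A^i|\le m$, and let $A=\prod_i A^i$. The directed observability graph $\overline G$ has an edge $(i,j)$ when $i$ observes the actions of $j$. Let $O_i$ be the opponents that $i$ observes and $H_i$ the remaining, hidden, opponents. We consider payoffs of the form
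$$u^i(a)=\check u^i(a^i,a^{O_i})+\hat u^i(a^i,a^{H_i}).\tag{1}$$
This covers every polymatrix game $u^i=\sum_{j\neq i}u^{ij}(a^i,a^j)$ with every graph, and every finite game with the empty graph. We write $\hat u^i(a)$ for the second term. Let $R>0$ bound the difference between the largest and smallest values of each $\check u^i$ and each $\hat u^i$.

A game has *common interests* if it has a profile $a_*$, the *optimum*, such that $u^i(a_*)\ge u^i(b)$ for all $i$ and $b$, strictly when $b^i\ne a_*^i$. Identical-interest games with a unique maximizer are examples.

The graph enters our results through
$$U^i(b\mid a):=u^i(b^i,a^{O_i},b^{H_i}).$$
This is the payoff to $i$ from moving to $b$ when the hidden agents move with it and the observed agents stay at $a$.

**Definition 1.** A profile $a$ is

- *firm* if $U^i(b\mid a)<u^i(a)$ for all $i$ and $b$ with $b^i\ne a^i$;
- *exposed* if $U^i(b\mid a)>u^i(a)$ for some $i$ and $b$ with $b^i\ne a^i$;
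- *sequentially firm* if the agents can be ordered so that $U^i(b\mid a')<U^i(a\mid a')$ whenever $b^i\ne a^i$ and $a'$ agrees with $a$ on the agents preceding $i$.

Barring payoff ties, every profile is firm or exposed. Sequentially firm profiles are firm, and firm profiles are strict Nash equilibria. Under full observation, every strict equilibrium is firm. The optimum of a common-interest game is firm for every graph.

## III. Generalized Individual Q-learning

The state at stage $k$ consists of a weighted empirical distribution $\mu_k\in\Delta(A)$ and estimates $\hat q_k^i\in\mathbb R^{A^i}$. The agents independently draw $a_k^i\sim x_k^i$, where
$$x_k^i(c)\propto e^{q_k^i(c)/\tau_k},\qquad q_k^i(c)=\mathrm E_{a'\sim\mu_k}\big[\check u^i(c,a'^{\,O_i})\big]+\hat q_k^i(c).$$
Agent $i$ needs only the marginal of $\mu_k$ on $O_i$. Viewing $a_k$ as a point mass, the updates are
$$\mu_{k+1}=\mu_k+\alpha_k(a_k-\mu_k),$$
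$$\hat q_{k+1}^i(a_k^i)=\hat q_k^i(a_k^i)+\bar\alpha_k^i\big(\hat u^i(a_k)-\hat q_k^i(a_k^i)\big),\qquad \bar\alpha_k^i=\min\Big\{1,\frac{\alpha_k}{x_k^i(a_k^i)}\Big\}.$$
The other entries of $\hat q^i$ do not change. This is Algorithm 1 of [1], with a temperature that may depend on $k$.

We take $\alpha_k,\tau_k\in(0,1)$. We assume that each $\hat q_0^i(c)$ lies between the smallest and largest values of $\hat u^i(c,\cdot)$. The updates preserve this property, and "state" always means a state that has it.

We record three facts. First, with $C_0=n(2R+\log m)$,
$$\text{every profile has probability at least }e^{-C_0/\tau_k}\text{ at stage }k.\tag{2}$$
Second, fix a profile $a$ and measure the distance to it by
$$d_k:=\max\Big\{R(1-\mu_k(a)),\ \max_i|\hat q_k^i(a^i)-\hat u^i(a)|\Big\}\le R.$$
Since $\alpha_k\le\bar\alpha_k^i\le 1$, we have
$$\begin{aligned}d_{k+1}&\le(1-\alpha_k)d_k&&\text{if }a_k=a,\\ d_{k+1}&\le d_k+2R\alpha_k&&\text{if }\textstyle\min_i x_k^i(a^i)\ge1/2.\end{aligned}\tag{3}$$
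Third, define the *gain* $g^i(b):=U^i(b\mid a)-u^i(a)$ and the *lead* $D_k^{i,c}:=q_k^i(a^i)-q_k^i(c)$. For $b^i=c\ne a^i$,
$$\big|\hat u^i(b)-\hat q_k^i(c)-g^i(b)-D_k^{i,c}\big|\le3d_k.\tag{4}$$
Indeed, the expression inside the absolute value is the sum of $\mathrm E_{\mu_k}[\check u^i(c,\cdot)]-\check u^i(c,a^{O_i})$ and $u^i(a)-q_k^i(a^i)$. These are at most $d_k$ and $2d_k$ in absolute value.

To bound a probability from below, we will *prescribe* a sequence of profiles. The *cost* of a prescription is minus the logarithm of the probability that the agents happen to follow it.

## IV. Convergence Results

The step sizes in [1] are square summable. We use slower ones, under which some rare fluctuations keep recurring.

**Assumption 1.** *The sequences $\alpha_k$ and $\tau_k$ decrease to zero, satisfy $\alpha_{2k}\ge\alpha_k/2$ and $\tau_{2k}\ge\tau_k/2$ for large $k$, and obey*
$$\frac1{\tau_k}+\frac1{\alpha_k}\log\frac1{\alpha_k}=o(\log k),\qquad \alpha_k\tau_k\log k\to0 .$$

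The schedule $\alpha_k=\tau_k=(\log(k+3))^{-2/3}$ qualifies and requires no knowledge of the game. We write $x_k\to a$ when $x_k^i(a^i)\to1$ for every $i$.

**Theorem 1 (Main Result).** *Under Assumption 1, the following hold from every initial state.*

1. *$\Pr(x_k\to a)>0$ if $a$ is firm, and $\Pr(x_k\to a)=0$ if $a$ is exposed.*
2. *If $a$ is sequentially firm, then $x_k\to a$ almost surely.*
3. *If $\overline G$ has no directed cycle, then $x_k\to a_*$ almost surely in every common-interest game of the form (1).*
4. *If $\overline G$ has a directed cycle, there is a common-interest potential polymatrix game in which $x_k$ converges to a Pareto-dominated equilibrium with positive probability.*

*Proof.* We use three propositions, proved in Appendices I–III. The first says that leaving a trap has a cost of order $1/(\alpha\tau)$.

For a nonnegative process $Z_k$, say that a *crossing* of $[z_1,z_2]$ starts at stage $j$ if $Z_j\le z_1$ and the process then reaches $[z_2,\infty)$ before it is again in $[0,z_1]$.

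**Proposition 1 (Trapping).** *Fix a profile $a$, constants $\Delta,\kappa>0$, and $0<\epsilon<\Delta/5$. Let $Z_k\ge0$ and $J_k\subseteq I$ be functions of the state, and let $N_k$ count the agents $i\in J_k$ with $a_k^i\ne a^i$. Suppose that, whenever $Z_k<\Delta-2\epsilon$ and the parameters are small enough,*

- *$1-x_k^i(a^i)\le me^{-(\Delta-Z_k)/\tau_k}$ for all $i\in J_k$;*
- *$Z_{k+1}\le Z_k+\kappa\alpha_kN_k$, and $Z_{k+1}\le(1-\alpha_k/2)Z_k$ if $N_k=0$.*

*If the parameters are nonincreasing and $\alpha_j,\tau_j$ are small enough, then, given the past, a crossing of $[\epsilon,\Delta-2\epsilon]$ starts at $j$ with probability at most*
$$e^{-\beta/(\alpha_j\tau_j)},\qquad \beta:=\frac{(\Delta-4\epsilon)^2}{2\kappa}.$$

The other two propositions describe much cheaper events. In both, $\alpha$ and $\tau$ are sufficiently small, and $\alpha_k\in[\alpha,2\alpha]$ and $\tau_k\in[\tau,2\tau]$ during the stages concerned.

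**Proposition 2 (Entry).** *Let $a$ be sequentially firm and $\epsilon>0$. There is $C$ such that, from any state, $d_k\le\epsilon$ occurs within $C/\alpha$ stages with probability at least $\exp\big(-C(\frac1\tau+\frac1\alpha\log\frac1\alpha)\big)$.*

**Proposition 3 (Exit).** *Let $a$ be exposed and let $\rho>0$ be small enough. There is $C$ such that, from any state, $\min_ix_k^i(a^i)<1-\rho$ occurs within $C/\alpha$ stages with probability at least $\exp\big(-C(\frac1\tau+\frac1\alpha)\big)$.*

By Assumption 1, the interval $[2^j,2^{j+1})$ contains $2^{j-o(j)}$ disjoint windows of the length required by these two propositions. Each window succeeds with conditional probability at least $2^{-o(j)}$. By the conditional Borel–Cantelli lemma, the event in either proposition, when that proposition applies, occurs infinitely often almost surely. This proves the second claim of part 1.

Now let $a$ be firm, with $g^i(b)\le-\delta<0$ whenever $b^i\ne a^i$. In (4), choose $b$ to maximize $\hat u^i(c,\cdot)$. Then $\hat u^i(b)\ge\hat q_k^i(c)$, so
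$$D_k^{i,c}\ge\delta-3d_k.\tag{5}$$
By (3) and (5), Proposition 1 applies with
$$Z_k=3d_k,\quad J_k=I,\quad\Delta=\delta,\quad\kappa=6R,\quad\epsilon=\delta/6.\tag{6}$$
Its bounds are summable over $j$, because $\alpha_j\tau_j\log j\to0$. If $Z_j\le\epsilon$ and no crossing starts at or after $j$, then every lead stays above $2\epsilon$, and so $x_k\to a$.

With positive probability, $a$ is played in each of the first $j$ stages. For large $j$ this gives $Z_j\le\epsilon$, since $\sum_k\alpha_k=\infty$, and a later crossing then has probability less than one. This completes part 1.

If $a$ is sequentially firm, then almost surely $Z_k\le\epsilon$ infinitely often, while only finitely many crossings occur. This proves part 2.

If $\overline G$ is acyclic, order the agents so that each one observes only its predecessors. Then $U^i(\cdot\mid a')=U^i(\cdot\mid a)$ for every $a'$ allowed in Definition 1. Hence every firm profile, and in particular $a_*$, is sequentially firm. This proves part 3.

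For part 4, fix a directed cycle and take $A^i=\{0,1\}$. Give each agent off the cycle the payoff $a^i$. Give each agent on the cycle the payoff $\sum_ja^i(a^j-3/4)$, summed over its one or two neighbors along the cycle. This is a potential polymatrix game with optimum $(1,\dots,1)$.

Let $a$ be $0$ on the cycle and $1$ elsewhere. Each agent on the cycle observes at least one of its cycle neighbors, so $U^i(b\mid a)\le-3/4+1/4<0=u^i(a)$ when $b^i=1$. Thus $a$ is firm, and part 1 applies. ∎

*Remark 1.* For an acyclic graph and a game without payoff ties, the proof gives a zero–one law. Either there is a unique firm profile and it is the almost sure limit, or play almost surely has no pure limit.

Proposition 2 uses the truncation of $\bar\alpha_k^i$ at one. We next fix $\tau$ and let a constant step size $\alpha$ tend to zero, so that the truncation is never active. The exposed equilibria then split into two classes.

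For a strict equilibrium $a$, a distribution $\nu$ on $A\setminus\{a\}$, and an action $c\ne a^i$, put
$$\Gamma^{i,c}(\nu):=\sum_{b:\,b^i=c}\nu(b)\,g^i(b).$$

**Definition 2.** The equilibrium $a$ is *blocked* if some $\nu$ has $\Gamma^{i,c}(\nu)>0$ for every deviation $(i,c)$ that it uses with positive probability. It is *unblocked* if no $\nu$ has $\Gamma^{i,c}(\nu)\ge0$ for all deviations $(i,c)$.

For the empty graph, a blocking point mass is a profitable coalitional deviation in the sense of Aumann's strong equilibrium [20]. For a general graph, each deviator counts only the moves of the partners that it does not observe.

**Theorem 2 (Lifetimes).** *Let $a$ be a strict equilibrium. Start from $\mu_0=a$ and $\hat q_0^i=\hat u^i(\cdot,a^{H_i})$, with constant parameters, and let*
$$T:=\min\{k:\min_ix_k^i(a^i)<1-\rho\}.$$
*For every small enough $\rho$ there is $C$ such that, for every small enough $\tau$, the following hold with probability tending to one as $\alpha\to0$.*

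1. *If $a$ is blocked, then $\tau/C\le\alpha\log T\le C\tau$.*
2. *If $a$ is exposed and unblocked, then $1/C\le\alpha\log T\le C$.*
3. *If $a$ is firm, then $\alpha\log T\ge1/(C\tau)$. Moreover, $\alpha\log T\le C/\tau$ unless every $a^i$ is weakly dominant.*

The proof is in Appendix IV. The three cases omit only boundary games. If a constant is added to the payoff of every deviation from $a$, at most two values of that constant leave $a$ strict but unclassified.

## V. Illustrative Examples

Consider a stag hunt on a network. Each agent hunts hare ($0$) or stag ($1$) and receives
$$u^i(a)=\sum_{j\ne i}w_{ij}\,a^i\big(\theta-(1-a^j)\big),\tag{7}$$
where $w_{ij}\ge0$, $\sum_jw_{ij}=1$ and $0<\theta<1$. This is a common-interest polymatrix game whose optimum is all-stag.

We always have $q^i(0)=0$, and we can write
$$q^i(1)=\theta-z^i,\qquad z^i=\check z^i+\hat z^i\le1,\qquad \check z^i,\hat z^i\ge0.$$
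The part $\check z^i$ moves with step $\alpha_k$ toward the total weight of the observed hare hunters. The part $\hat z^i$ moves with step $\bar\alpha_k^i$ toward the total weight of the hidden hare hunters, but only when $i$ hunts stag.

With two agents, all-hare is blocked when there is no observation edge, exposed and unblocked when there is one, and firm when there are two. By Theorem 2, its lifetime is
$$e^{\Theta(\tau)/\alpha},\qquad e^{\Theta(1)/\alpha},\qquad e^{\Theta(1/\tau)/\alpha},$$
respectively. Each edge multiplies the exponent by a factor of order $1/\tau$.

For general networks, efficiency is decided by the cohesive groups of Morris [21], measured in the observability graph. For $S\subseteq I$, let $w_i(S)=\sum_{j\in S\cap O_i}w_{ij}$.

**Corollary 1.** *Let Assumption 1 hold and put $\chi=\max_{S\ne\varnothing}\min_{i\in S}w_i(S)$. If $\chi<\theta$, play converges to all-stag almost surely. If $\chi>\theta$, then with positive probability every agent in a maximizing set $S$ converges to hare.*

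*Proof.* If $\chi<\theta$, start from $S=I$ and repeatedly remove an agent with $w_i(S)<\theta$. All-stag is sequentially firm in the order of removal.

If $\chi>\theta$, let $Z_k$ be the $\mu_k$-probability that someone in $S$ hunts stag. Then $q_k^i(1)\le\theta-\chi+Z_k$ for $i\in S$. Proposition 1 applies to all-hare with $J_k=S$, $\Delta=\chi-\theta$ and $\kappa=1$. Conclude as in part 1 of Theorem 1. ∎

With constant parameters, observations can make the inefficient equilibrium prevail from every initial state. Say that $a$ is *selected* if
$$\liminf_{t\to\infty}\frac1t\sum_{k<t}\Pr(a_k=a)\longrightarrow1\quad\text{as }(\alpha,\tau)\to(0,0),$$
uniformly over initial states. No relation between $\alpha$ and $\tau$ is imposed.

**Theorem 3 (Long-Run Selection).** *With no observations, the optimum of every common-interest game is selected.*

*Now consider (7) with $w_{ij}=1/(n-1)$, and let each directed observation edge be present independently with probability $p$. With probability tending to one as $n\to\infty$, the graph is such that*

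1. *all-stag is selected if $p<\theta+\theta^{3/2}$;*
2. *all-hare is selected if $\theta\le0.01$ and $p\ge\theta+\theta^{3/2}+3\theta^2$.*

The proof is in Appendix V. The transition therefore lies at $p=\theta+\theta^{3/2}+O(\theta^2)$. For $\theta=0.01$, a large population is efficient when agents observe $1.09\%$ of their opponents, and inefficient when they observe $1.13\%$.

## VI. Conclusion

The observability graph selects among the equilibria of generalized individual Q-learning, although it does not appear in the mean dynamics of the Q-estimates. Hidden opponents allow joint deviations to take hold, and cycles of observation can make an inefficient equilibrium permanent. These are statements about long time scales with noiseless payoffs. They are consistent with the faster approach to some equilibrium that is reported in [1].

Three questions remain: $(i)$ selection under noisy payoffs and in stochastic games, $(ii)$ the exact threshold in Theorem 3 for every $\theta$, and $(iii)$ a general rule for the selection among several firm profiles.

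## Appendix I: Proof of Proposition 1

**Lemma 1.** *Let $\Psi$ be nondecreasing. Suppose that $Z_j\le z_1$ implies $Z_{j+1}\le z_1+h$, and that for $k>j$,*
$$\mathrm E\big[e^{\Psi(Z_{k+1})-\Psi(Z_k)}\mid\mathcal F_k\big]\le1\quad\text{whenever }z_1<Z_k<z_2,$$
*where $\mathcal F_k$ is the history before stage $k$. Then, given $\mathcal F_j$, a crossing of $[z_1,z_2]$ starts at $j$ with probability at most $e^{\Psi(z_1+h)-\Psi(z_2)}$.*

*Proof.* The process $e^{\Psi(Z_k)}$, started at $j+1$ and stopped when $Z_k\notin(z_1,z_2)$, is a nonnegative supermartingale. Apply the maximal inequality. ∎

For the proposition, define the concave nondecreasing functions
$$\Psi_k(z)=\frac1{\kappa\alpha_k\tau_k}\int_0^z(\Delta-\epsilon-t)_+\,dt .$$
Suppose $\epsilon<Z_k<\Delta-2\epsilon$. By concavity, the increment of $\Psi_k(Z)$ is at most $-\epsilon^2/(2\kappa\tau_k)$ when $N_k=0$. It is at most $N_k(\Delta-\epsilon-Z_k)/\tau_k$ otherwise. The agents act independently, so summing over the nonempty sets of deviators gives
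$$\mathrm E\big[e^{\Psi_k(Z_{k+1})-\Psi_k(Z_k)}\mid\mathcal F_k\big]\le e^{-\epsilon^2/(2\kappa\tau_k)}+\big(1+me^{-\epsilon/\tau_k}\big)^n-1.$$
The right-hand side is at most $1$ for small $\tau_k$.

For $k\ge j$, the function $\Psi_j$ is $\Psi_k$ times a factor in $(0,1]$. By Jensen's inequality, the expectation is also at most $1$ with $\Psi_j$ in place of $\Psi_k$. Once $\kappa n\alpha_j\le\epsilon$, Lemma 1 applies with $h=\epsilon$. The claim follows from
$$\int_{2\epsilon}^{\Delta-2\epsilon}(\Delta-\epsilon-t)\,dt\ge\frac{(\Delta-4\epsilon)^2}2.\qquad∎$$

## Appendix II: Proof of Proposition 2

Number the agents in the order given by Definition 1, and let $\delta>0$ be the smallest margin in its inequalities. We prescribe $n$ phases of $\lceil L/\alpha\rceil$ stages each, where $L$ is a large constant. The rule in phase $l$ is as follows.

- If some $i\le l$ has $x_k^i(a^i)\le\alpha$, everyone plays $a$. We say that $i$ *triggers a reset*.
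- Otherwise, each $i\le l$ plays $a^i$, and every other agent plays one of its most likely actions.

Fix an agent $i$ and a stage in phase $i$ or later. The predecessors of $i$ have played according to $a$ for at least the last $L/\alpha$ stages. Hence $\mu_k$ puts mass at least $1-e^{-L}$ on profiles that agree with $a$ on those agents.

Let $r_k^i=\hat u^i(a)-\hat q_k^i(a^i)$. For $c\ne a^i$, choose $b$ with $b^i=c$ that maximizes $\hat u^i(c,\cdot)$. For large $L$,
$$D_k^{i,c}+r_k^i\ \ge\ \mathrm E_{a'\sim\mu_k}\big[U^i(a\mid a')-U^i(b\mid a')\big]\ \ge\ \delta-(\delta+2R)e^{-L}\ \ge\ \frac\delta2 .$$

When $i$ triggers a reset, $\bar\alpha_k^i=1$ and so $r_{k+1}^i=0$. While $r^i\le\delta/2$, all leads of $i$ are nonnegative. Then $x^i(a^i)\ge1/m>\alpha$, and $r^i$ grows by at most $2mR\alpha$ per stage. Two resets triggered by $i$ are therefore at least $\delta/(4mR\alpha)$ stages apart. It follows that the total number of resets is bounded independently of $\alpha$ and $\tau$.

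By (2), each reset costs at most $C_0/\tau$. Each other stage costs at most $n\log(1/\alpha)$. In phase $n$ everyone plays $a$, so (3) gives $d\le Re^{-L}\le\epsilon$ at its end, for large $L$. ∎

## Appendix III: Proof of Proposition 3

Choose $i$ and $b$ with $c:=b^i\ne a^i$ and $g:=g^i(b)>0$. Let $\rho\le\min\{1/2,\,g/(8R)\}$, and choose $L$ with $Re^{-L}\le g/12$. Call the event $\min_jx_k^j(a^j)<1-\rho$ an *exit*.

Prescribe $a$ for $\lceil L/\alpha\rceil$ stages and then $b$ for $\lceil8\tau/(\alpha g)\rceil$ stages, stopping at an exit. Stages of the first kind cost at most $n\log2$, and those of the second kind cost at most $C_0/\tau$. The total cost is $O(1/\alpha+1/\tau)$.

Suppose that no exit occurs, including at the final state. By (3), $d_k\le g/6$ throughout the second part when $\alpha$ and $\tau$ are small. Also $D_k:=D_k^{i,c}\ge0$, since $x_k^i(a^i)\ge1/2$. Thus (4) gives
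$$\hat u^i(b)-\hat q_k^i(c)\ge g/2$$
at all these states. In particular, none of the steps $\bar\alpha_k^i$ in the second part equals one. Since $x_k^i(c)\le\rho$,
$$D_k-D_{k+1}\ge\alpha_k\Big(\frac g{2x_k^i(c)}-2R\Big)\ge\frac{\alpha g}{4x_k^i(c)} .$$
Put $y_k=e^{-D_k/(2\tau)}$, so that $y_k\ge x_k^i(c)$. The inequality $e^t\ge1+t$ gives $y_{k+1}\ge y_k+\alpha g/(8\tau)$. Hence $y>1$ at the end, which contradicts $D\ge0$. ∎

## Appendix IV: Proof of Theorem 2

We choose $\rho$, then $\tau$, then $\alpha$ sufficiently small. Constants do not depend on $\tau$ or $\alpha$, except that those in $O_\tau(\cdot)$ may depend on $\tau$. By (2), the truncation is inactive.

Put $\eta=\alpha/\tau$, and for $c\ne a^i$ put
$$y^{i,c}=x^i(c)/x^i(a^i)=e^{-D^{i,c}/\tau}.$$
Consider a state with $\min_ix^i(a^i)\ge1-\rho$. Then $y^{i,c}\le2\rho$, and playing $b$ gives
$$y_{k+1}^{i,c}-y_k^{i,c}=\eta\Big[\mathbb I_{\{b^i=c\}}\frac{\hat u^i(b)-\hat q_k^i(c)}{x_k^i(a^i)}+y_k^{i,c}\,\xi\Big]+O_\tau(\alpha^2).\tag{8}$$
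Here $\alpha\xi$ collects the changes in the two belief terms and in $\hat q^i(a^i)$. We always have $|\xi|\le4R$, and $|\xi|\le4d_k$ when $b=a$.

Each lower bound below follows from a bound on the probability of a crossing and a union bound over its starting stage. Each upper bound follows by repeating a trial of $O(1/\alpha)$ stages that can start from any state.

**Lower bound in case 1.** Let $Y=\sum_{i,c}y^{i,c}$. No exit occurs while $Y<\rho$, and $Y_0\le\rho/2$ for small $\tau$.

The expected increment of $q^i(c)$ is $\alpha(u^i(c,x^{-i})-q^i(c))$. Hence the expected increment of $y=y^{i,c}$ is
$$\eta y\big[u^i(c,x^{-i})-u^i(a^i,x^{-i})-\tau\log y\big]+O_\tau(\alpha^2)\le\eta(-\delta y+\tau),$$
for some $\delta>0$, because $a$ is strict and $\rho$ is small. When $\rho/2<Y<\rho$, the increment of $Y/\eta$ is therefore bounded by a constant, by (8), and has mean at most $-\delta\rho/4$. For a small constant $s>0$, Lemma 1 applies with $\Psi(Y)=sY/\eta$ and $h=\rho/4$. A crossing of $[\rho/2,\rho]$ has probability at most $e^{-s\rho\tau/(4\alpha)}$.

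**Upper bound in case 1.** The blocking inequalities are strict, so we may take $\nu$ rational. This yields a word $b_1,\dots,b_\ell$ of profiles and a constant $g>0$ such that
$$\sum_{l:\,b_l^i=c}g^i(b_l)\ge3g$$
for every deviation $(i,c)$ in the word. Put $\epsilon=g/(6\ell)$.

Before an exit, and while $d_k>\epsilon$, (3) bounds the drift of $d_k$ by
$$-\alpha\epsilon(1-n\rho)+2Rn\rho\alpha\le-\alpha\epsilon/2.$$
By optional stopping and Markov's inequality, with probability at least $1/2$ we reach either an exit or $d\le\epsilon$ within $4R/(\alpha\epsilon)$ stages.

From there, prescribe $M=\lceil1/(\eta g)\rceil$ repetitions of the word, stopping at an exit. During them $d$ grows by $O(\tau)$, so it stays below $2\epsilon$. The leads are nonnegative. By (4) and (8), each repetition raises every $y^{i,c}$ used in the word by at least
$$\eta\big(3g-6\ell\epsilon-O(\rho)\big)-O_\tau(\alpha^2)\ge\eta g.$$
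An exit therefore occurs within the $M$ repetitions.

At the start, $y^{i,c}\ge e^{-2R/\tau}\ge\eta g$. Within one repetition, $y^{i,c}$ changes by a factor $1+O_\tau(\alpha)$. So every action prescribed in the $r$th repetition has probability at least $r\eta g/4$. The whole prescription has probability at least
$$\big(M!\,(\eta g/4)^M\big)^{n\ell}\ge(4e)^{-n\ell M}=e^{-O(\tau/\alpha)}.$$

**Lower bound in case 2.** Since $a$ is unblocked, $\max_\nu\min_{i,c}\Gamma^{i,c}(\nu)<0$. The minimax theorem, followed by a small perturbation and a rescaling, gives weights $\lambda^{i,c}\ge1$ with
$$\sum_{i:\,b^i\ne a^i}\lambda^{i,b^i}g^i(b)\le-4\qquad\text{for all }b\ne a.\tag{9}$$
Define
$$\Lambda=\sum_{i,c}\lambda^{i,c},\qquad Y=\sum_{i,c}\lambda^{i,c}y^{i,c},\qquad Z=Y+\frac d{2R\tau}.$$
For small $\tau$ we have $Z_0\le\rho/2$. While $Z<\rho$, no exit occurs and $d<2R\tau\rho$.

Call a profile $b$ *rare* if one of its deviations has $D^{i,b^i}>1/\Lambda$. Rare profiles have total probability at most $nme^{-1/(\Lambda\tau)}$. When $Z_k<\rho$ and $b$ is played, there are three possibilities.

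- If $b=a$, then (3) and (8) give
$$Z_{k+1}-Z_k\le4\eta d_kY_k-\frac{\eta d_k}{2R}+O_\tau(\alpha^2)\le-\frac{\eta d_k}{4R}+O_\tau(\alpha^2).$$
- If $b\ne a$ is not rare, then (4), (8) and (9) bound the increment of $Y$ by $\eta(-4+1+O(\rho))+O_\tau(\alpha^2)$. The second term of $Z$ grows by at most $\eta$. Hence $Z_{k+1}-Z_k\le-\eta$.
- If $b$ is rare, then $Z_{k+1}-Z_k\le C_1\eta$ for a constant $C_1$.

Take $\Psi(Z)=sZ/\alpha$ with $s=1/(2\Lambda C_1)$. The expectation in Lemma 1 is at most
$$\Pr(a_k=a\mid\mathcal F_k)\,e^{-sd_k/(4R\tau)+O_\tau(\alpha)}+e^{-s/\tau}+nme^{-1/(2\Lambda\tau)}.$$
If $Z_k>\rho/2$, then $d_k/(2R\tau)>\rho/4$ or $Y_k>\rho/4$. In the latter case, $\Pr(a_k=a\mid\mathcal F_k)\le(1+\rho/(4\Lambda))^{-1}$. In both cases the first term is, for small $\alpha$, at most a constant below one that does not depend on $\tau$. The sum is thus at most one for small $\tau$. By Lemma 1, a crossing of $[\rho/2,\rho]$ has probability at most $e^{-s\rho/(4\alpha)}$.

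**Upper bound in case 2.** This is Proposition 3.

**Case 3.** The lower bound is Proposition 1 with (6), since $d_0=0$.

For the upper bound, suppose $u^i(c,b^{-i})>u^i(a^i,b^{-i})$. Prescribe $b^{-i}$ for $O(1/\alpha)$ stages while $i$ alternates between $c$ and $a^i$. Both Q-estimates approach these payoffs, so $q^i(c)>q^i(a^i)$ at the end and an exit has occurred. By (2), the cost is $O(1/(\alpha\tau))$. ∎

## Appendix V: Proof of Theorem 3

**A comparison principle.** Let $Z$ satisfy Proposition 1 with exponent $\beta$. Suppose that, from every state, a prescription of $O(1/\alpha)$ stages reaches $Z\le\epsilon$ at cost at most $(\beta'+o(1))/(\alpha\tau)$, where $\beta'<\beta$. Costs of order $1/\alpha+1/\tau$ fall in the $o(1)$ term.

Put $t=\lceil e^{(\beta+\beta')/(2\alpha\tau)}\rceil$. In any $t$ consecutive stages, with probability $1-o(1)$, the set $\{Z\le\epsilon\}$ is visited and no crossing starts. Therefore
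$$\Pr(Z_k<\Delta-2\epsilon)=1-o(1),\tag{10}$$
uniformly over $k\ge t$ and initial states. If $J_k=I$, this implies that $a$ is selected.

**A cost estimate.** Suppose that $a$ is played repeatedly, and let $r_k^i=\hat u^i(a)-\hat q_k^i(a^i)$. Then $r_{k+1}^i=(1-\bar\alpha_k^i)r_k^i$. Among the stages with $r_k^i>\epsilon$, at most one has $\bar\alpha_k^i=1$. At the others,
$$\log\frac1{x_k^i(a^i)}\le\frac1{x_k^i(a^i)}\le\frac{r_k^i-r_{k+1}^i}{\alpha\epsilon}.$$
Consequently,
$$\sum_{k:\,r_k^i>\epsilon}\log\frac1{x_k^i(a^i)}\le\frac R{\alpha\epsilon}+\frac{C_0}\tau.\tag{11}$$

**No observations.** Use (6) with $a=a_*$, and prescribe $a_*$ for $O(1/\alpha)$ stages. If $r_k^i\le\epsilon$, then $a_*^i$ has the largest Q-estimate and costs at most $\log m$. Together with (11), this gives $\beta'=0$. Hence $a_*$ is selected.

**The random graph.** Fix a small $\epsilon$ depending only on $p$ and $\theta$. Let $W_{ij}=\mathbb I_{\{j\in O_i\}}/(n-1)$ and $p_i=\sum_jW_{ij}$.

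An $n\times n$ matrix with independent, centered, uniformly bounded entries has operator norm $O(\sqrt n)$ with probability tending to one [22, Theorem 4.4.5]. With Hoeffding's inequality, this shows that with probability tending to one,
$$\max_i|p_i-p|\le\epsilon,\qquad\big\|W-\tfrac pn\mathbf 1\mathbf 1^T\big\|_2\le\epsilon/2.\tag{12}$$
Fix such a graph.

**Leaving all-stag.** Take $Z=\max_iz^i$. When $Z<\theta-2\epsilon$ and $\tau$ is small, a stag hunter has $\bar\alpha^i\le(1+\epsilon)\alpha$. So Proposition 1 applies with $J_k=I$, $\Delta=\theta$ and $\kappa=(1+\epsilon)/(n-1)$. It gives
$$\beta=\frac{(n-1)(\theta-4\epsilon)^2}{2(1+\epsilon)}.$$

**Reaching all-stag.** Prescribe all-stag for $O(1/\alpha)$ stages, which gives $Z\le\epsilon$. Here $r_k^i=\hat z_k^i$, so (11) covers the stages with $\hat z_k^i>\epsilon$.

Put $p'=p+\epsilon$ and $\theta'=\theta-\epsilon$. At any other stage $k$ of the prescription, agent $i$ costs at most $\log2+(p'e^{-\alpha k}-\theta')_+/\tau$. Since
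$$\int_0^\infty(p'e^{-t}-\theta')_+\,dt\le\frac{(p'-\theta')_+^2}{2\theta'},$$
we may take $\beta'=n(p'-\theta')_+^2/(2\theta')$. If $p<\theta+\theta^{3/2}$, then $\beta'<\beta$ for small $\epsilon$ and large $n$. This proves part 1.

**Leaving all-hare.** Let $\pi_j$ be the $\mu_k$-probability that $j$ hunts stag, and let $\bar\pi$ be the average of the $\pi_j$. Put $Z=p\bar\pi$ and $J=\{i:(W\pi)_i\le Z+\epsilon\}$. By (12),
$$|I\setminus J|\le\|\pi\|_2^2/4\le n\bar\pi/2.\tag{13}$$
For $i\in J$,
$$q^i(1)\le\theta-p_i+(W\pi)_i\le-(p-\theta-2\epsilon-Z).$$
By (13), $Z_{k+1}\le(1-\alpha/2)Z_k+\alpha pN_k/n$. So Proposition 1 applies with $\Delta=p-\theta-2\epsilon$ and $\kappa=p/n$. It gives
$$\beta=\frac{n(p-\theta-6\epsilon)^2}{2p}.$$

**Reaching all-hare.** Put $K=\lceil1/\sqrt{2\theta}\rceil$ and $v=1-1/K-2K\theta$. For $\theta\le0.01$ we have $v\ge1-3.1\sqrt\theta>0$.

Split the agents into $K$ blocks of size at most $\lceil n/K\rceil$, and prescribe rounds of $K$ stages. In the $l$th stage of a round, block $l$ hunts hare. Every other agent plays its more likely action, choosing stag in a tie. Stag hunters then have $\bar\alpha^i\le2\alpha$, so the decay of $z^i$ in one stage is at most $2\alpha z^i\le2\alpha$.

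If $z^i$ exceeds $\theta$ during a round, it ends the round at $\theta-2K\alpha$ or more. Otherwise, $i$ hunts stag in every stage except that of its own block. Each of the at least $(n-1)(1-1/K)$ agents outside that block then adds at least $\alpha/(n-1)$ to $z^i$, while the total decay is at most $2K\alpha\theta$. The net gain is at least $\alpha v$. By induction, after $r$ rounds,
$$\min_iz^i\ge\min\{r\alpha v,\ \theta-2K\alpha\}.$$

Run $\lceil\theta/(\alpha v)\rceil$ rounds. In round $r+1$, each agent is assigned hare once, at cost at most $\log2+((\theta-r\alpha v)_++4K\alpha)/\tau$. Every other action costs at most $\log2$.

Finally, prescribe all-hare for $O(1/\alpha)$ stages to obtain $Z\le\epsilon$. No $z^i$ decreases in these stages, so they cost $O(1/\alpha+1/\tau)$. Summing the costs gives $\beta'=n\theta^2/(2v)$.

**Comparison.** We have $\beta'<\beta$ for small $\epsilon$ as soon as $v(p-\theta)^2/p>\theta^2$. The left side increases with $p>\theta$, so it suffices to check $p=\theta+\theta^{3/2}+3\theta^2$. With $s=\sqrt\theta\le0.1$, the inequality follows from
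$$(1+3s)^2(1-3.1s)-(1+s+3s^2)=s\,(1.9-12.6s-27.9s^2)>0 .$$
Thus (10) holds.

Let $f_k$ be the fraction of stag hunters at stage $k$. By (10) and (13), $\mathrm Ef_k\le\frac12\mathrm E\bar\pi_k+o(1)$ for $k\ge t$. Since $\bar\pi_{k+1}=(1-\alpha)\bar\pi_k+\alpha f_k$, the time averages of $\mathrm Ef_k$ and $\mathrm E\bar\pi_k$ have the same limit superior. That limit superior is therefore $o(1)$. As $\Pr(a_k\ne\mathbf 0)\le n\,\mathrm Ef_k$, all-hare is selected. ∎

## References

[1] A. S. Donmez and M. O. Sayin, "Generalized individual Q-learning for polymatrix games with partial observations," arXiv:2409.02663, 2024.

[2] D. S. Leslie and E. J. Collins, "Individual Q-learning in normal form games," *SIAM J. Control Optim.*, 2005.

[3] M. Kandori, G. J. Mailath, and R. Rob, "Learning, mutation, and long run equilibria in games," *Econometrica*, 1993.

[4] H. P. Young, "The evolution of conventions," *Econometrica*, 1993.

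[5] N. Williams, "Learning and equilibrium transitions: Stochastic stability in discounted stochastic fictitious play," *J. Econ. Dyn. Control*, 2022.

[6] C. Claus and C. Boutilier, "The dynamics of reinforcement learning in cooperative multiagent systems," *AAAI*, 1998.

[7] A. Giannou, E. V. Vlatakis-Gkaragkounis, and P. Mertikopoulos, "Survival of the strictest: Stable and unstable equilibria under regularized learning with partial information," *COLT*, 2021.

[8] M. Lauer and M. Riedmiller, "An algorithm for distributed reinforcement learning in cooperative multi-agent systems," *ICML*, 2000.

[9] J. R. Marden, H. P. Young, G. Arslan, and J. S. Shamma, "Payoff-based dynamics for multiplayer weakly acyclic games," *SIAM J. Control Optim.*, 2009.

[10] B. S. R. Pradelski and H. P. Young, "Learning efficient Nash equilibria in distributed systems," *Games Econ. Behav.*, 2012.

[11] G. C. Chasparis, A. Arapostathis, and J. S. Shamma, "Aspiration learning in coordination games," *SIAM J. Control Optim.*, 2013.

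[12] G. C. Chasparis, "Stochastic stability of perturbed learning automata in positive-utility games," *IEEE Trans. Autom. Control*, 2019.

[13] H. Wang and M. Wu, "How learning selects equilibria and when it leads to collusion," arXiv:2610.36306, 2026.

[14] J. M. Meylahn and M. Schäfer, "Equilibrium stability as a driver of cooperation among Q-learners," arXiv:2607.13607, 2026.

[15] J. Asker, C. Fershtman, and A. Pakes, "Artificial intelligence, algorithm design, and pricing," *AEA Papers Proc.*, 2022.

[16] M. Banchio and G. Mantegazza, "Artificial intelligence and spontaneous collusion," arXiv:2202.05946.

[17] B. Hajek, "Hitting-time and occupation-time bounds implied by drift analysis with applications," *Adv. Appl. Probab.*, 1982.

[18] B. Hajek, "Cooling schedules for optimal annealing," *Math. Oper. Res.*, 1988.

[19] G. Ellison, "Basins of attraction, long-run stochastic stability, and the speed of step-by-step evolution," *Rev. Econ. Stud.*, 2000.

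[20] R. J. Aumann, "Acceptable points in general cooperative n-person games," in *Contributions to the Theory of Games IV*, 1959.

[21] S. Morris, "Contagion," *Rev. Econ. Stud.*, 2000.

[22] R. Vershynin, *High-Dimensional Probability*. Cambridge University Press, 2018.
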